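# A Short Proof of Rockafellar's Theorems on Separable Convex Programs and Monotonic Relations

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

Order the plane $R\times R$ coordinatewise. A maximal chain for this order is called a *complete increasing curve*. The graph of a continuous nondecreasing function on $R$ is one example, and an infinite rising staircase is another. Minty [1] used such curves to relate the flow in a branch of a network to the potential drop across it. Rockafellar [2] built on them a duality theory that covers linear and convex quadratic programming. We give a short proof of the main theorems of [2], with no additional hypotheses.

The curves are handled through convex functions. A convex function $f:R\to(-\infty,+\infty]$ is *proper* if the interval $\operatorname{dom}f=\{t\mid f(t)<+\infty\}$ is nonempty, and *closed* if it is lower semicontinuous. Its *conjugate* and its *generalized derivative* are

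$$f^*(s)=\sup_t\{ts-f(t)\},\qquad \Gamma=\{(t,s)\mid f(t)+f^*(s)=ts\}. \tag{1.1}$$

The projections of $\Gamma$ on the first and second axes are its *domain* and *range*. Every complete increasing curve is the generalized derivative of a closed proper convex function, its indefinite integral (see Section 2). Nothing is lost, therefore, by starting from the functions.

Throughout, $f_1,\dots,f_N$ are closed proper convex functions on $R$, and the generalized derivative $\Gamma_i$ of $f_i$ has domain $I_i$ and range $I_i^*$. We write

$$F(x)=\sum_i f_i(x_i),\qquad F^*(y)=\sum_i f_i^*(y_i),\qquad I=\prod_i I_i,\qquad I^*=\prod_i I_i^*.$$

A subspace $K$ of $R^N$, with orthogonal complement $K^*$, gives rise to three problems.

(A) Find $x\in K$ and $y\in K^*$ with $(x_i,y_i)\in\Gamma_i$ for every $i$.

(B) Minimize $F$ over $K\cap I$.

(B\*) Minimize $F^*$ over $K^*\cap I^*$.

The following results are Rockafellar's. We number the theorems as in [2].

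**THEOREM 1.** (Characterization.) *The solutions of* (A) *are exactly the pairs consisting of a solution of* (B) *and a solution of* (B\*).

**THEOREM 2.** (Duality.) *If either of* (B) *and* (B\*) *is solvable, then both are, and their minimum values add up to zero.*

**THEOREM 3.** (Existence.) *If $K\cap I$ and $K^*\cap I^*$ are both nonempty, all three problems are solvable.*

These follow from the basic result of [2], stated as Theorem 4 in Section 3. It says in particular that, if $F$ is finite somewhere on $K$, then $\inf_K F=-\inf_{K^*}F^*$, and the first infimum is attained exactly when $K^*$ meets $I^*$.

Theorem 3 was obtained for networks by Minty [1] and for arbitrary subspaces by Rockafellar [3]. Camion [4] extended Minty's constructive method. In [2], Theorem 4 is proved by an induction on $N$ that carries along a second statement, Theorem 5. The induction is prepared by a theory of infimal convolution and Fenchel duality on the line. Rockafellar later developed the subject, under the name of monotropic programming, by descent along vectors of minimal support [5, 6].

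The shortest earlier argument that we know for the equality of the optimal values is that of Bertsekas [7, Proposition 4.1]. It uses $\varepsilon$-descent, the formula for the support function of an $\varepsilon$-subdifferential, and the closedness of the sum of a subspace and a closed box. Boţ and Csetnek [8] corrected a hypothesis in its general version (closed functions are not affected). They, and later Borwein, Burachik and Yao [9], extended it by $\varepsilon$-subdifferential calculus. Bertsekas's argument yields the equality of values, but not the attainment criterion of Theorem 4. Tseng [10] extended the equality to programs with separable convex constraints.

Our proof obtains equality and attainment from one estimate, Lemma 4. When $\inf_K F$ is finite, the error in Fenchel's inequality at *any* point of $K$, with *any* slope, bounds the duality gap of some vector of $K^*$. A small error gives equality of the values, and zero error gives attainment. The necessity of the attainment condition then comes from the fact that an interval has at most two end-points. There is no induction, descent procedure or subdifferential calculus, and no theorem on polyhedra is quoted. Beyond elementary analysis we use only the separation theorem for two disjoint convex sets, a tool that [2] chose to avoid.

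The auxiliary lemmas are not new. Lemma 1 is the usual sandwich argument, and Lemma 2 is classical. Lemma 3 is an error bound of Hoffman's type [11]. Its use of sign patterns goes back to [12]; see [13, Sections 2 and 3] for quantitative bounds of this kind. Passing from an error bound to a penalty, and then to a multiplier, is a familiar method (compare [14]), and approximate subgradients are central to [5–7]. What we have not seen elsewhere is Lemma 4 and the deduction of all of Theorem 4 from it.

Section 2 proves the background facts, and Section 3 proves Theorems 1–4. Section 4, which is not needed for them, recovers Theorem 5 as a consequence.

## 2. CONVEX FUNCTIONS AND THEIR AFFINE MINORANTS

Let $|x|$ be the Euclidean norm and $d(x)$ the distance from $x$ to $K$. The separation theorem states that two disjoint nonempty convex sets in a Euclidean space lie in opposite closed half-spaces bounded by some hyperplane [15, Theorem 11.3].

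**LEMMA 1.** *Let $\varphi:R^N\to(-\infty,+\infty]$ be convex and somewhere finite. Suppose that $\alpha\in R$, $M\ge0$, and $\varphi(x)\ge\alpha-Md(x)$ for all $x$. Then there is a $y\in K^*$ such that $\varphi(x)\ge\alpha+\langle x,y\rangle$ for all $x$.*

PROOF. Separate the convex sets $\{(x,r)\mid r<\alpha-Md(x)\}$ and $\{(x,r)\mid r\ge\varphi(x)\}$. The first projects onto $R^N$, so the hyperplane is not vertical. Hence there are $y$ and $\beta$ with

$$\alpha-Md(x)\le\beta+\langle x,y\rangle\le\varphi(x)\qquad\text{for all }x.$$

Taking $x=0$ gives $\beta\ge\alpha$. The left inequality also bounds $\langle\cdot,y\rangle$ below on the subspace $K$, so $y\in K^*$. ∎

**LEMMA 2.** *Let $f$ be a closed proper convex function on $R$, with generalized derivative $\Gamma$. The domain of $\Gamma$ lies in $\operatorname{dom}f$ and contains the interior of $\operatorname{dom}f$. Moreover, $f^*$ is closed, proper and convex, and $f^{**}=f$.*

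PROOF. By (1.1), $(t,s)\in\Gamma$ means that $f(t)$ is finite and

$$f(r)\ge f(t)+s(r-t)\qquad\text{for all }r. \tag{2.1}$$

At an interior point of $\operatorname{dom}f$, the right derivative is such an $s$. If $\operatorname{dom}f=\{t\}$, every $s$ will do. This proves the first assertion and shows that $f$ has an affine minorant. Thus $f^*$ is finite somewhere. As a supremum of affine functions, it is then closed, proper and convex.

The inequality $f^{**}\le f$ is immediate. For the reverse inequality, fix $t$ and a real $\alpha<f(t)$. If $M$ is large enough, then $f(t+u)\ge\alpha-M|u|$ for all $u$: closedness gives this in a neighborhood of $u=0$, and the affine minorant gives it outside that neighborhood. Lemma 1, with $N=1$ and $K=\{0\}$, yields an $s$ with $f(t+u)\ge\alpha+su$ for all $u$. Therefore $f^{**}(t)\ge ts-f^*(s)\ge\alpha$. ∎

Consequently the data $(f_i,I_i,K)$ and $(f_i^*,I_i^*,K^*)$ play symmetric roles. The *dual* of a statement is obtained by exchanging them.

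REMARK. Here is the passage from curves to functions. Let $\Gamma$ be a complete increasing curve. Its domain is an interval, since a missing abscissa $t$ between two others could be adjoined with the ordinate $\sup\{s\mid (r,s)\in\Gamma,\ r<t\}$. On this interval choose $\gamma(t)$ with $(t,\gamma(t))\in\Gamma$. Put $\gamma=-\infty$ to its left and $\gamma=+\infty$ to its right. For $t_0$ in the interval and $c\in R$, let

$$f(t)=c+\int_{t_0}^t\gamma(r)\,dr.$$

This function is finite on the interval, convex because $\gamma$ is nondecreasing, and closed by monotone convergence. If $(t,s)\in\Gamma$, then $\gamma\le s$ to the left of $t$ and $\gamma\ge s$ to the right, so (2.1) holds. The pairs satisfying (2.1) form a chain, as one sees by adding the inequalities for two of them. By maximality, $\Gamma$ is the generalized derivative of $f$.

In the introduction of [2], $f^*$ is an integral of the inverse curve, normalized so that $f(t)+f^*(s)=ts$ on $\Gamma$. It therefore agrees with the conjugate on the range of $\Gamma$, and our three problems are those of [2].

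## 3. THE BASIC THEOREM

Put

$$\mu=\inf_{x\in K}F(x),\qquad \mu^*=\inf_{y\in K^*}F^*(y).$$

**THEOREM 4.** (a) *If $\mu<+\infty$, then $\mu=-\mu^*$.*

(b) *If $\mu<+\infty$, then $\mu$ is attained if and only if $K^*\cap I^*\ne\emptyset$.*

(c) *Vectors $x\in K$ and $y\in K^*$ attain $\mu$ and $\mu^*$, with finite values, if and only if $(x_i,y_i)\in\Gamma_i$ for every $i$.*

We measure the error in Fenchel's inequality by

$$e_i(t,s)=f_i(t)+f_i^*(s)-ts,\qquad e(x,y)=\sum_i e_i(x_i,y_i)=F(x)+F^*(y)-\langle x,y\rangle.$$

Each $e_i$ takes values in $[0,+\infty]$, is convex in each variable separately, and vanishes exactly on $\Gamma_i$. By orthogonality,

$$F(x)+F^*(y)=e(x,y)\ge0\qquad\text{for }x\in K,\ y\in K^*. \tag{3.1}$$

Say that a vector $z$ lies *between* $a$ and $x$ if each $z_i$ belongs to the closed interval with end-points $a_i$ and $x_i$.

**LEMMA 3.** *There is a constant $C\ge0$, depending only on $K$, such that for all $a\in K$ and $x\in R^N$ some $z\in K$ between $a$ and $x$ satisfies $|x-z|\le Cd(x)$.*

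PROOF. The closed cone $Q(v)=\{(t_1v_1,\dots,t_Nv_N)\mid t_i\ge0\}$ depends only on the signs of the coordinates of $v$, so there are finitely many such cones. Let $Q$ be the union of those that meet $K$ only at the origin. The unit vectors of $Q$ form a compact set on which $d$ is continuous and positive. By homogeneity, there is a $C\ge0$ with $|v|\le Cd(v)$ for all $v\in Q$.

The points of $K$ between $a$ and $x$ form a compact set containing $a$. Let $z$ be a point of this set nearest to $x$, and put $v=x-z$. Suppose that $Q(v)\cap K$ contained a vector $w\ne0$. For small $\lambda>0$, the point $z+\lambda w\in K$ would lie between $z$ and $x$, hence between $a$ and $x$, and would be strictly nearer to $x$. This is impossible. Thus $v\in Q$, and $|x-z|\le Cd(v)=Cd(x)$. ∎

**LEMMA 4.** *Suppose that $\mu$ is finite. For all $a\in K$ and $p\in R^N$ with $e(a,p)<+\infty$, there is a $y\in K^*$ such that*

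$$\mu+F^*(y)\le e(a,p). \tag{3.2}$$

PROOF. Given $x\in R^N$, take $z$ as in Lemma 3. On an interval, a nonnegative convex function is at most the sum of its values at the two ends. Applying this to each $e_i(\cdot,p_i)$ and adding, we get

$$e(z,p)\le e(a,p)+e(x,p).$$

Cancel the finite number $F^*(p)$ from $e(z,p)$ and $e(x,p)$. Since $z\in K$, it follows that

$$\mu\le F(z)\le e(a,p)+F(x)+\langle z-x,p\rangle\le e(a,p)+F(x)+C|p|\,d(x).$$

Lemma 1 therefore applies to $F$, with $\alpha=\mu-e(a,p)$ and $M=C|p|$. It gives a $y\in K^*$ for which $F^*(y)=\sup_x\{\langle x,y\rangle-F(x)\}\le-\alpha$. ∎

PROOF OF THEOREM 4. If $\mu=-\infty$, then (3.1) forces $F^*=+\infty$ throughout $K^*$. In that case $\mu^*=+\infty$, the set $K^*\cap I^*$ is empty, and $\mu$ is not attained. So in (a) and (b) we may assume that $\mu$ is finite.

(a) Choose $a\in K$ with $F(a)$ finite. By Lemma 2,

$$\inf_p e(a,p)=\sum_i\bigl(f_i(a_i)-f_i^{**}(a_i)\bigr)=0.$$

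Lemma 4 gives $\mu+\mu^*\le0$, and (3.1) gives the opposite inequality.

(b) If $b\in K^*\cap I^*$, there is a $q$ with $e(q,b)=0$. Since $\mu^*=-\mu$ is finite, the dual of Lemma 4 gives an $x\in K$ with $\mu^*+F(x)\le0$. This $x$ attains $\mu$.

Conversely, let $a\in K$ attain $\mu$. Outside $I_i^*$ the function $e_i(a_i,\cdot)$ is positive. By Lemma 2 applied to $f_i^*$, it is finite there at no more than two points, the end-points of $\operatorname{dom}f_i^*$. Hence there is a $\delta>0$ such that $e(a,y)\ge\delta$ for all $y\notin I^*$. But

$$\inf_{y\in K^*}e(a,y)=\mu+\mu^*=0,$$

so $K^*$ meets $I^*$.

(c) If $x$ and $y$ attain finite infima, then $e(x,y)=\mu+\mu^*=0$ by (a), so $(x_i,y_i)\in\Gamma_i$ for every $i$. Conversely, these relations give $F(x)+F^*(y)=0$, with both terms finite. By (3.1), $F\ge-F^*(y)=F(x)$ on $K$, and likewise $F^*\ge F^*(y)$ on $K^*$. ∎

PROOF OF THEOREMS 1, 2 AND 3. We first show that a solution $a$ of (B) attains $\mu$, necessarily with a finite value. Let $x\in K$ have $F(x)$ finite, and put $m=(a+x)/2$. Each $m_i$ either equals $a_i$ or is interior to $\operatorname{dom}f_i$, so $m\in K\cap I$. Therefore

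$$F(a)\le F(m)\le\tfrac12F(a)+\tfrac12F(x),$$

and $F(a)\le F(x)$. Dually, a solution of (B\*) attains $\mu^*$. Since any solution of (A) lies in $I\times I^*$, Theorem 1 now follows from Theorem 4(c).

If $K\cap I$ and $K^*\cap I^*$ are nonempty, then $\mu$ and $\mu^*$ are finite by (3.1). Both are attained, by Theorem 4(b) and its dual. The minimizers solve (A) by Theorem 4(c), and so they solve (B) and (B\*). This proves Theorem 3.

Finally, if (B) is solvable, then $K\cap I\ne\emptyset$ and $\mu$ is attained. Thus $K^*\cap I^*\ne\emptyset$ by Theorem 4(b), and (B\*) is solvable by Theorem 3. The two minima are $\mu$ and $\mu^*=-\mu$. This statement and its dual give Theorem 2. ∎

## 4. ELIMINATION OF VARIABLES

Theorems 6–9 of [2] are Theorems 1–4 rewritten with $K$ as the graph of a matrix, so they need no new argument. There remains Theorem 5, which describes the system as seen from its first coordinate. For $N\ge2$, define

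$$v(t)=\inf\Bigl\{\sum_{i\ge2}f_i(x_i)\Bigm| x\in K,\ x_1=t\Bigr\},\qquad w(s)=\inf\Bigl\{\sum_{i\ge2}f_i^*(y_i)\Bigm| y\in K^*,\ y_1=s\Bigr\},$$

where $\inf\emptyset=+\infty$, and put

$$\begin{aligned}
P&=\{x_1\mid x\in K,\ x_i\in I_i\text{ for }i\ge2\},\\
P^*&=\{y_1\mid y\in K^*,\ y_i\in I_i^*\text{ for }i\ge2\},\\
\Delta&=\{(x_1,y_1)\mid x\in K,\ y\in K^*,\ (x_i,y_i)\in\Gamma_i\text{ for }i\ge2\}.
\end{aligned}$$

A function $g$ is *closed proper concave* if $-g$ is closed proper convex. Its conjugate is $g^*(s)=\inf_t\{ts-g(t)\}$, and its generalized derivative is $g'=\{(t,s)\mid g(t)+g^*(s)=ts\}$.

**THEOREM 5.** *Suppose that $g=-v$ is finite somewhere. Then $g$ is closed proper concave and $g^*=-w$. If $P\ne\emptyset$, every finite infimum $w(s)$ is attained, and the domain of $g'$ is $P$. If $P=\emptyset$, no finite infimum $w(s)$ is attained. When $P$ and $P^*$ are both nonempty, the finiteness hypothesis holds automatically and $g'=\Delta$.*

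PROOF. The statement does not involve $f_1$. Fix $t$, and take $f_1$ to be $0$ at $t$ and $+\infty$ elsewhere. Then $f_1^*(s)=ts$, $I_1=\{t\}$ and $I_1^*=R$. Thus $K$ meets $I$ exactly when $t\in P$, and $K^*$ meets $I^*$ exactly when $P^*\ne\emptyset$. Also $\mu=v(t)$ and $\mu^*=\inf_s\{w(s)+ts\}$. Theorem 4(a) and its dual give

$$-v(t)=\inf_s\{w(s)+ts\}, \tag{4.1}$$

provided that $v(t)<+\infty$ or $w\not\equiv+\infty$.

Applied where $v$ is finite, (4.1) shows that $w$ is somewhere finite and nowhere $-\infty$. Hence (4.1) holds for every $t$. It exhibits $v$ as a supremum of affine functions, so $v$ is closed proper convex. The dual of (4.1) reads $g^*=-w$. By Theorem 4(b), a finite infimum $v(t)$ is attained exactly when $P^*\ne\emptyset$. Dually, a finite infimum $w(s)$ is attained exactly when $P\ne\emptyset$.

Let $P\ne\emptyset$. A point $t$ belongs to the domain of $g'$ exactly when the infimum in (4.1) is attained. Since the finite infima $w(s)$ are attained, this is equivalent to the attainment of $\mu^*$. By the dual of Theorem 4(b), it is equivalent to $t\in P$.

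For the last assertion, orthogonality gives, for $x\in K$ and $y\in K^*$,

$$\sum_{i\ge2}f_i(x_i)+\sum_{i\ge2}f_i^*(y_i)+x_1y_1=\sum_{i\ge2}e_i(x_i,y_i)\ge0. \tag{4.2}$$

Suppose that $P$ and $P^*$ are nonempty. Fixing in (4.2) a $y\in K^*$ with $y_i\in I_i^*$ for $i\ge2$ shows that $v>-\infty$ everywhere, so $v$ is finite on $P$. By what has been proved, all the finite infima $v(t)$ and $w(s)$ are attained. Hence (4.2) shows that $v(t)+w(s)+ts=0$ exactly when $(t,s)\in\Delta$. That is, $g'=\Delta$. ∎
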